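# An Exact Compatibility Condition for Local Gains in the Cluster-based Distributed Augmented Lagrangian Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cluster-based augmented Lagrangian algorithm of Moradian and Kia lets each agent pick its own penalty parameter. We ask how much local choice this algorithm can tolerate. We give every agent four constant gains and attach an interval to them. A set of such tunings yields convergence for all smooth convex costs, all affine constraints and all connected undirected graphs if and only if its intervals have a common point. When they do, the last iterate has $o(1/t)$ objective error and KKT residual, and it converges exponentially under quadratic growth. When two intervals are disjoint, a single agent can destabilize any sufficiently large network on a strongly convex quadratic problem. In particular, a penalty $\rho$ allows an agent's dual step size to fall below the largest one by a factor of exactly $1+\rho$, and one local inequality removes all need for coordination. Our proof covers unequal penalties, which the original Lyapunov argument does not. We show that no argument based only on monotonicity of the gradients can cover them.

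## 1 Introduction

Consider $N$ agents that must solve

$$
\min_{x}\ f(x)=\sum_{i=1}^N f^i(x^i)\quad\text{subject to}\quad \mathsf Wx=\sum_{i=1}^N\mathsf w^ix^i=\mathsf b\in\mathbb R^p. \tag{1}
$$

Agent $i$ owns the variable $x^i\in\mathbb R^{n^i}$, the convex cost $f^i$ and the matrix $\mathsf w^i$. Bounds on the variables, if any, are included in $f^i$ through a smooth convex penalty.

Moradian and Kia [1], extending [2], solve (1) by a continuous-time algorithm in which each constraint has its own communication subgraph and only multiplier estimates are exchanged. To save coordination, each agent selects its own augmented Lagrangian penalty $\rho_i$. The agents still share the gains of the multiplier dynamics. This suggests our question: *if every agent weights the terms of the algorithm as it likes, which choices can safely coexist in one network?*

Local step sizes have been studied mostly through sufficient conditions. Examples are [3] and [4] for consensus optimization and [5] for resource allocation. In [5], each agent scales its entire multiplier update, so the ratio of the disagreement term to the constraint residual stays common to all agents. Passivity and dissipativity analyses of primal-dual flows appear in [6,7]. The stability results of [8] concern saddle-point flows with a common penalty, and the non-ergodic rates of [9] for the Arrow–Hurwicz flow assume strong convexity. Once the local ratios differ, the dynamics studied here need not be a saddle-point flow, and they can diverge. We know of no earlier necessary and sufficient condition for this setting.

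Even unequal penalties need a new argument. The Lyapunov function in [1, Appendix A] multiplies the diagonal matrix of the $N_k$ penalties on a subgraph by a matrix of order $N_k-1$. That product makes sense only if the penalties are equal and the first factor is read as a scalar. Proposition 3.1 shows that this is more than a notational problem.

Our contributions are the following.

(a) We characterize the compatible sets of local gains exactly (Theorem 3.4). The condition involves neither the costs nor the graph, and quadratic costs are already the worst case.

(b) Throughout the compatible region we prove convergence to a point, a last-iterate $o(1/t)$ rate, and exponential convergence under quadratic growth. For the algorithm of [1], this establishes the fixed-graph convergence claims for arbitrary positive penalties, adds a rate for convex costs, and relaxes strong convexity in the exponential case.

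We borrow several ideas. Certifying a heterogeneous network by one multiplier shared by all agents follows [10,11]. The filters in our Lyapunov function realize Zames–Falb multipliers [12], and storage functions for these built from convexity appear in [13]. The rate proof uses a version of the Lagrangian identity exploited in [9]. Convergence to a point is concluded by semistability, as in [1].

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $L^+$ for the pseudoinverse, and $\mathrm j=\sqrt{-1}$. Graphs are undirected, with positive edge weights $\mathsf a_{ij}=\mathsf a_{ji}$. The Laplacian $\mathsf L$ of a connected graph on $N$ nodes is positive semidefinite with kernel $\operatorname{span}\{\mathbf 1\}$. By the matrix-tree theorem, its principal minors of order $N-1$ all equal the same number $\varpi>0$.

For a differentiable convex function $F$ with conjugate $F^*$, the Fenchel–Young inequality states that $F(x)+F^*(u)\ge\langle u,x\rangle$, with equality at $u=\nabla F(x)$. If $\nabla F$ is $\ell$-Lipschitz on an open ball, then for $x,x'$ in that ball [14]

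$$
\|\nabla F(x)-\nabla F(x')\|^2\le \ell\,\langle\nabla F(x)-\nabla F(x'),\,x-x'\rangle. \tag{2}
$$

## 3 Distributed Continuous-Time Solvers with Local Gains

**Assumption 3.1** *(Problem specifications).* Each $f^i:\mathbb R^{n^i}\to\mathbb R$ is convex and has a locally Lipschitz gradient. The matrix $\mathsf W$ has full row rank, and the solution set $X^\star$ of (1) is nonempty. Each constraint $k$ is assigned a connected graph $\mathcal G_k$ whose node set $\mathcal V_k$ contains all agents for which row $k$ of $\mathsf w^i$ is nonzero. $\square$

The costs need not be separable within an agent. Let $f^\star$ be the optimal value. By the rank condition there is a unique multiplier $\nu^\star$, and $\nabla f(x)=-\mathsf W^\top\nu^\star$ for all $x\in X^\star$.

Let $\mathcal T^i=\{k: i\in\mathcal V_k\}$, and let $W^i$ consist of the rows of $\mathsf w^i$ indexed by $\mathcal T^i$. Agent $i$ holds vectors $v^i,y^i,\bar b^i$ indexed by $\mathcal T^i$, where $\sum_{i\in\mathcal V_k}\bar b^i_k=\mathsf b_k$. Its local residual is $r^i=W^ix^i-\bar b^i-y^i$. We study

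$$
\dot y^i_k=\beta_k\sum_{j\in\mathcal V_k}\mathsf a_{ij}(v^i_k-v^j_k),\qquad k\in\mathcal T^i, \tag{3a}
$$

$$
\dot v^i=\alpha_i r^i-\kappa_i\dot y^i, \tag{3b}
$$

$$
\dot x^i=-\sigma_i\big(\nabla f^i(x^i)+W^{i\top}(v^i+\theta_ir^i)\big), \tag{3c}
$$

with $\beta_k>0$. The *tuning* of agent $i$ is $\pi_i=(\sigma_i,\alpha_i,\kappa_i,\theta_i)\in\mathbb R^4_{>0}$. Its entries are the primal step size, the dual step size, the consensus gain and the penalty gain. The algorithm of [1] is the case

$$
\sigma_i=1+\rho_i,\qquad \alpha_i=\kappa_i=1,\qquad \theta_i=\frac{\rho_i}{1+\rho_i}. \tag{4}
$$

A state $z=(x,v,y)$ is *admissible* if $\sum_{i\in\mathcal V_k}y^i_k=0$ for all $k$. The flow preserves this property, and we consider only admissible states.

At an equilibrium, (3a) makes the copies of each multiplier agree and (3b) gives $r^i=0$. Summing the residuals over $\mathcal V_k$ gives feasibility, and (3c) gives stationarity. Hence, for every choice of tunings, the equilibria are exactly the states with $x\in X^\star$, $v^i_k=\nu^\star_k$ and $r^i=0$.

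To a tuning $\pi=(\sigma,\alpha,\kappa,\theta)$ we attach the interval

$$
J(\pi)=[J^-(\pi),J^+(\pi)]=\Big[\frac{\kappa-\theta}{\alpha},\ \frac{\kappa}{\alpha}\Big]. \tag{5}
$$

The next two theorems are proved in Appendix A.

**Theorem 3.1** *(Convergence when the intervals intersect).* Let Assumption 3.1 hold and let $\bigcap_{i=1}^NJ(\pi_i)\neq\emptyset$. Then every equilibrium of (3) is Lyapunov stable, and every trajectory converges to an equilibrium. Moreover,

$$
|f(x(t))-f^\star|,\quad \|\mathsf Wx(t)-\mathsf b\|,\quad \|\nabla f^i(x^i(t))+W^{i\top}v^i(t)\|,\quad |v^i_k(t)-v^j_k(t)|
$$

are all $o(1/t)$ as $t\to\infty$. $\square$

The exponent cannot be improved. A variable that enters no constraint and has cost $|x|^q$, $q>2$, follows a gradient flow, along which its cost decays like $t^{-q/(q-2)}$.

Define $F(x)=f(x)-f^\star+\langle\nu^\star,\mathsf Wx-\mathsf b\rangle\ge0$. Problem (1) has *quadratic growth* if on each bounded set there is a $\gamma>0$ such that

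$$
F(x)+\|\mathsf Wx-\mathsf b\|^2\ge\gamma\operatorname{dist}(x,X^\star)^2. \tag{6}
$$

**Theorem 3.2** *(Exponential convergence).* Under the hypotheses of Theorem 3.1 and quadratic growth, every trajectory converges exponentially fast. If all $f^i$ are strongly convex with globally Lipschitz gradients, the equilibrium is globally exponentially stable. $\square$

### 3.1 Tunings whose intervals are disjoint

We construct growing solutions explicitly. Let $p=n^i=1$, $\mathsf w^i=w>0$, $\bar b^i=0$ and $\nabla f^i(x)=h_ix$. Let the single graph contain all agents and have Laplacian $\mathsf L$ and gain $\beta$. For complex $s$, $Z_i$ and $u_i$, set

$$
y^i=-u_ie^{st},\qquad v^i=Z_iu_ie^{st},\qquad wx^i=-\Big(1+\frac{s(\kappa_i-Z_i)}{\alpha_i}\Big)u_ie^{st}.
$$

Then $r^i=s(Z_i-\kappa_i)u_ie^{st}/\alpha_i$, so (3b) holds. With $d_i=(h_i+s/\sigma_i)/w^2$, equations (3c) and (3a) hold if, respectively,

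$$
d_i\big(\alpha_i+s(\kappa_i-Z_i)\big)=\alpha_iZ_i+\theta_is(Z_i-\kappa_i), \tag{7a}
$$

$$
\beta\,\mathsf L\operatorname{Diag}(Z_i)\,u+su=0. \tag{7b}
$$

For $s\ne0$, (7b) implies $\mathbf 1^\top u=0$, so these solutions are admissible.

**Theorem 3.3** *(One agent can destabilize the network).* Let $\pi_1,\pi_2$ be tunings with $\Delta=J^-(\pi_1)-J^+(\pi_2)>0$. Take any connected graph with

$$
N-1>\frac{\theta_1\alpha_2}{\alpha_1^2\,\Delta}. \tag{8}
$$

Let agent 1 use $\pi_1$ and all other agents use $\pi_2$. Then for every sufficiently small $w>0$ there is an $\varepsilon>0$ such that (3), applied with $\beta=1/\varepsilon$ to

$$
\min\ \frac\varepsilon2(x^1)^2+\frac1{2\varepsilon}\sum_{i=2}^N(x^i)^2\quad\text{subject to}\quad w\sum_{i=1}^Nx^i=0, \tag{9}
$$

is unbounded from almost every admissible initial state.

*Proof.* Solving (7a) for $Z_i$ gives

$$
Y_i(s):=\frac{s}{Z_i}=\frac{s(\alpha_i+\theta_is+sd_i)}{(\alpha_i+\kappa_is)d_i+\kappa_i\theta_is}.
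$$

For $h_i>0$, the denominator and the second factor of the numerator are quadratics in $s$ with positive coefficients. Thus $Y_i$ is analytic and nonzero on $\operatorname{Re}s>0$. There, (7b) has a nonzero solution if and only if $\det(\mathsf L+\varepsilon\operatorname{Diag}(Y_i))=0$.

Put $n=N-1$ and $q=\sigma_1w^2$. Let $\varepsilon\to0$, so that $h_1\to0$ and $h_i\to\infty$ for $i\ge2$. Each $Y_i$ converges locally uniformly on $\operatorname{Re}s>0$. Expanding the determinant in $\varepsilon$ gives, again locally uniformly,

$$
\frac{\det(\mathsf L+\varepsilon\operatorname{Diag}(Y_i))}{\varepsilon\varpi}\ \longrightarrow\ \frac{s^2+q\theta_1s+q\alpha_1}{\kappa_1s+\alpha_1+q\kappa_1\theta_1}+\frac{ns^2}{\kappa_2s+\alpha_2}.
$$

The numerator of the limit is $c_3s^3+c_2s^2+c_1s+c_0$, where

$$
c_3=\kappa_2+n\kappa_1,\quad c_2=\alpha_2+n\alpha_1+q\theta_1c_3,\quad c_1=q(\theta_1\alpha_2+\alpha_1\kappa_2),\quad c_0=q\alpha_1\alpha_2. \tag{10}
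$$

These coefficients are positive, and

$$
c_1c_2-c_0c_3=q\alpha_2\big(\theta_1\alpha_2-n\alpha_1^2\Delta\big)+O(q^2).
$$

By (8), this is negative for small $q$. The Routh criterion then gives a root with positive real part. By Hurwitz's theorem on limits of analytic functions, the determinant also vanishes somewhere in $\operatorname{Re}s>0$ when $\varepsilon$ is small. The linear system (3), restricted to admissible states, therefore has an unstable eigenvalue. $\square$

Call a set $\mathcal P$ of tunings *compatible* if all trajectories of (3) converge whenever Assumption 3.1 holds and each agent takes its tuning from $\mathcal P$. The number of agents and the gains $\beta_k$ are arbitrary, and several agents may take the same tuning.

**Theorem 3.4** *(Exact compatibility condition).* For a nonempty set $\mathcal P$ of tunings, the following are equivalent.

1. $\mathcal P$ is compatible.
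2. With tunings from $\mathcal P$, all trajectories are bounded for all problems with scalar strongly convex quadratic costs and one constraint, on all connected graphs and for all $\beta>0$.
3. The intervals $J(\pi)$, $\pi\in\mathcal P$, have a common point.

*Proof.* Statement 1 implies statement 2. If statement 3 fails, then $\sup J^->\inf J^+$. Two of the intervals are then disjoint, and Theorem 3.3 contradicts statement 2. Statement 3 implies statement 1 by Theorem 3.1. $\square$

**Remark 3.1** *(What the penalty buys).* Under (4), $J(\pi_i)=[1/(1+\rho_i),\,1]$, so all positive penalties are compatible. Now let the agents in (4) also choose their dual step sizes. Then $J(\pi_i)=[1/((1+\rho_i)\alpha_i),\,1/\alpha_i]$, and the tunings are compatible if and only if

$$
\alpha_j\le(1+\rho_i)\,\alpha_i\quad\text{for all } i,j. \tag{11}
$$

Without augmentation there is no such margin. The proof of Theorem 3.3 remains valid for $\theta_1=\theta_2=0$. It shows that two agents with any mismatch in $\kappa/\alpha$ can then be unstable.

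**Remark 3.2** *(A rule that needs no coordination).* If $\theta\ge\kappa$, then $0\in J(\pi)$. So if each agent enforces $\theta_i\ge\kappa_i$, all its gains are otherwise free, and no numerical value has to be shared. The set $\{\theta\ge\kappa\}$ is a maximal compatible set: a tuning with $\theta<\kappa$ has $J^->0$ and conflicts with members of the set whose ratio $\kappa/\alpha$ is small.

Theorem 3.1 depends on $\nabla f^i$ being a gradient, and not just a monotone map. The following result is proved in Appendix B.

**Proposition 3.1** *(Monotonicity is not enough).* Let $J^-(\pi_1)\ne J^-(\pi_2)$. Take two agents joined by an edge, the constraint $x^1+x^2=0$ in $\mathbb R^2$, and any common $\beta>0$. There are strongly monotone linear maps which, used in place of $\nabla f^1$ and $\nabla f^2$, make (3) unstable. In particular, this holds for (4) whenever $\rho_1\neq\rho_2$. $\square$

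The derivation of $\dot V\le0$ in [1, Appendix A] uses the costs only through monotonicity of their gradients. By Proposition 3.1, no choice of Lyapunov function can make such a derivation work for unequal penalties.

## 4 Numerical examples

The first example can be checked by hand. Ten agents run (4) with $\rho_i=1$, so all intervals equal $[1/2,1]$. Agent 1 then lowers its dual step size to $\alpha_1=1/4$, which moves its interval to $[2,4]$. We have $\Delta=1$, and (8) reads $9>8$. The cubic (10) is

$$
10s^3+\big(\tfrac{13}4+5q\big)s^2+\tfrac34qs+\tfrac14q,
$$

which has unstable roots exactly when $q<1/60$. Thus, on any connected ten-node graph, the algorithm diverges on (9) for $w=0.05$ and small $\varepsilon$.

Raising the penalties of the other nine agents does not help, because it does not move their right endpoints. If agent 1 raises its own penalty to $\rho_1=3$, its interval becomes $[1,4]$. The network then converges on every problem satisfying Assumption 3.1.

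As a second example, take the sensor deployment problem of [1, Section 4] with its smoothed penalty on the slack variables. The relay nodes have zero position cost, so the costs are not strongly convex. They are convex and piecewise quadratic, however, and hence so is the left side of (6). A convex piecewise quadratic function that attains its minimum grows quadratically away from its minimizers on bounded sets [15]. Theorem 3.2 therefore gives exponential convergence for all compatible tunings.

## 5 Conclusions

Local tunings of the cluster-based algorithm can be mixed freely exactly when the intervals (5) have a common point. The length of an interval is proportional to the penalty gain, so augmentation is what gives the agents room to disagree. The condition is exact for networks of unrestricted size. For a prescribed finite list of agents we have proved only that it is sufficient. Our analysis does not address time-varying gains or graphs.

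## Appendix A

Throughout, $c$ is a positive constant that may change from line to line.

**Normalization.** Write (3a) as $\dot y=Lv$. Up to a permutation, $L$ is block diagonal with the scaled Laplacians of the $\mathcal G_k$ as blocks. Fix any equilibrium $(x^\star,v^\star,y^\star)$ and use the variables

$$
(x^i-x^{i\star})/\sqrt{\sigma_i},\qquad (v^i-v^{i\star})/\sqrt{\alpha_i},\qquad \sqrt{\alpha_i}\,(y^i-y^{i\star}),
$$

again called $x^i,v^i,y^i$. Replace $W^i,\kappa_i,\theta_i$ by $\sqrt{\alpha_i\sigma_i}\,W^i,\ \kappa_i/\alpha_i,\ \theta_i/\alpha_i$. Multiply $L$ on both sides by the diagonal matrix of the factors $\sqrt{\alpha_i}$. Put

$$
F^i(x^i)=f^i(x^{i\star}+\sqrt{\sigma_i}\,x^i)-f^i(x^{i\star})-\sqrt{\sigma_i}\,\langle\nabla f^i(x^{i\star}),x^i\rangle .
$$

Each $F^i$ is convex and nonnegative, with $F^i(0)=0$ and $\nabla F^i(0)=0$. Their sum is the function $F$ of (6) in the new coordinates. With $W$ block diagonal and $\kappa,\theta$ diagonal, (3) becomes

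$$
\dot y=Lv,\qquad \dot v=r-\kappa\dot y,\qquad \dot x=-g-W^\top(v+\theta r), \tag{A.1}
$$

where $r=Wx-y$ and $g=\nabla F(x)$. Here $L$ is symmetric positive semidefinite, and admissibility means $y\in\operatorname{range}L$. The rank condition on $\mathsf W$ gives $\ker L\cap\ker W^\top=\{0\}$, so $\|v\|\le c(\|Lv\|+\|W^\top v\|)$. By (A.1),

$$
\|r\|\le c\|\dot z\|,\qquad \|v\|\le c(\|\dot z\|+\|g\|). \tag{A.2}
$$

The intervals are now $[\kappa_i-\theta_i,\kappa_i]$, and $T=\min_i\kappa_i>0$ belongs to all of them. Define

$$
\tau_i=\kappa_i+\theta_i,\qquad \mu_i=\kappa_i-T\ge0,\qquad \delta_i=T-\kappa_i+\theta_i\ge0.
$$

Then $\mu_i+\delta_i=\theta_i$ and $T+\delta_i+2\mu_i=\tau_i$. The signs of $\mu_i$ and $\delta_i$ are the only use we make of the interval condition.

**Filters.** Until the end of Lemma A.2, we fix one agent and drop its index. For the analysis only, introduce

$$
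\tau\dot\xi=x-\xi,\qquad \tau\dot\eta=g-\eta, \tag{A.3}
$$

and set $a=W\xi$, $e=a-y$ and $\lambda=v-\kappa e$. Since $Wx=a+\tau\dot a$ and $\dot v+\kappa\dot y=r$,

$$
r=e+\tau\dot a=\dot\lambda+\kappa\dot a,\qquad e=\dot\lambda-\theta\dot a,\qquad \lambda+\tau\dot\lambda=v+\theta r. \tag{A.4}
$$

It follows that $u=\dot\xi+\eta+W^\top\lambda$ satisfies $u+\tau\dot u=\dot x+g+W^\top(v+\theta r)=0$. Choose

$$
\eta(0)=0,\qquad \xi(0)=(I+\tau\kappa W^\top W)^{-1}\big(x(0)+\tau W^\top(v(0)+\kappa y(0))\big).
$$

This makes $u(0)=0$, and hence for all $t$

$$
W^\top\lambda=-\eta-\dot\xi. \tag{A.5}
$$

Reading $\dot\xi$ as $(x-\xi)/\tau$, define two nonnegative quadratic forms in $(x,v,y,\xi)$:

$$
S=\frac T{2\tau}\|x\|^2+\frac{\tau-T}{2\tau}\|\xi\|^2+Q,\qquad D=\mu\|e\|^2+T\tau\theta\|W\dot\xi\|^2+\delta\|\dot\xi\|^2,
$$

where

$$
Q=\frac T{2\kappa}\|v\|^2+\frac\mu{2\kappa}\|\lambda-\kappa a\|^2+\frac{\kappa\delta}2\|a\|^2 .
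$$

**Lemma A.1** *(Energy identity of one agent).* Let $x,v,y,\xi,\eta$ be locally absolutely continuous and let $g$ be any locally bounded measurable signal. Suppose the last two equations of (A.1), together with (A.3) and (A.5), hold almost everywhere. Then, almost everywhere,

$$
\dot S+D+\langle v,y+T\dot y\rangle=-\frac1\tau\big(T\langle g,x\rangle+\delta\langle\eta,x\rangle+2\mu\langle\eta,\xi\rangle\big). \tag{A.6}
$$

*Proof.* From $v=\lambda+\kappa e$ and $y=a-e$ we get $\langle v,y\rangle=\langle\lambda,a\rangle-\kappa\|e\|^2-\langle\lambda-\kappa a,e\rangle$. Inserting $e=\dot\lambda-\theta\dot a$ in the last term gives

$$
\langle v,y\rangle=\langle\lambda,a\rangle-(\kappa-\theta)\langle\lambda,\dot a\rangle-\kappa\|e\|^2-\frac d{dt}\Big(\frac12\|\lambda\|^2+\frac{\kappa\theta}2\|a\|^2-\kappa\langle\lambda,a\rangle\Big).
$$

Next, $\kappa\langle v,\dot y\rangle=\langle v,r\rangle-\langle v,\dot v\rangle$. By (A.4), $\langle v,r\rangle=\langle\lambda,\dot\lambda+\kappa\dot a\rangle+\kappa\langle e,e+\tau\dot a\rangle$. Therefore

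$$
\langle v,\dot y\rangle=\langle\lambda,\dot a\rangle+\tau\langle\dot\lambda,\dot a\rangle+\|e\|^2-\tau\theta\|\dot a\|^2+\frac1{2\kappa}\frac d{dt}\big(\|\lambda\|^2-\|v\|^2\big).
$$

Add $T$ times the second identity to the first. The differentiated terms sum to $-\frac d{dt}(Q-T\langle\lambda,a\rangle)$. With the bilinear expression

$$
B(u_1,u_2)=\langle u_1,u_2\rangle+(T+\delta)\langle u_1,\dot u_2\rangle+T\langle\dot u_1,u_2\rangle+T\tau\langle\dot u_1,\dot u_2\rangle,
$$

the result reads

$$
\langle v,y+T\dot y\rangle+\dot Q+\mu\|e\|^2+T\tau\theta\|\dot a\|^2=B(\lambda,a).
$$

By (A.5), $B(\lambda,a)=B(W^\top\lambda,\xi)=-B(\dot\xi,\xi)-B(\eta,\xi)$. Expanding with $x=\xi+\tau\dot\xi$ and $g=\eta+\tau\dot\eta$ shows that

$$
B(\dot\xi,\xi)=\delta\|\dot\xi\|^2+\frac d{dt}\Big(\frac T{2\tau}\|x\|^2+\frac{\tau-T}{2\tau}\|\xi\|^2\Big),
$$

$$
\tau B(\eta,\xi)=T\langle g,x\rangle+\delta\langle\eta,x\rangle+2\mu\langle\eta,\xi\rangle .
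$$

Substitution gives (A.6). $\square$

The last two terms in (A.6) have no definite sign. To control them, we also filter the cost and its conjugate:

$$
\tau\dot\phi=F(x)-\phi,\quad\phi(0)=F(\xi(0)),\qquad \tau\dot\psi=F^*(g)-\psi,\quad\psi(0)=0.
$$

Here $F^*(g)=\langle g,x\rangle-F(x)\ge0$, so $\phi,\psi\ge0$. Define

$$
E=F(x)+\psi-\langle\eta,x\rangle,\qquad C=\phi+\psi-\langle\eta,\xi\rangle .
$$

**Lemma A.2** *(Memory terms).* We have $E,C\ge0$, $\langle\eta,x\rangle\ge-E$ and $\langle\eta,\xi\rangle\ge-C$. Moreover,

$$
\tau^2\langle\dot\eta,\dot x\rangle=\tau\dot E+E,\qquad \tau^2\langle\dot\eta,\dot\xi\rangle=\tau\dot C+C. \tag{A.7}
$$

*Proof.* The pair $(\xi(t),\phi(t))$ is a weighted average of points on the graph of $F$, so $\phi\ge F(\xi)$ by Jensen's inequality. Likewise $\psi\ge F^*(\eta)$, since $F^*(0)=0$. The Fenchel–Young inequality gives $E,C\ge0$. The two lower bounds follow from $F,\phi,\psi\ge0$. Finally, using $F(x)+F^*(g)=\langle g,x\rangle$,

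$$
\tau\dot E=\tau\langle g-\eta,\dot x\rangle+F^*(g)-\psi-\langle g-\eta,x\rangle=\tau\langle g-\eta,\dot x\rangle-E,
$$

$$
\tau\dot C=\langle g,x\rangle-\phi-\psi-\langle g-\eta,\xi\rangle-\langle\eta,x-\xi\rangle=\langle g-\eta,x-\xi\rangle-C.
$$

By (A.3), these are the identities (A.7). $\square$

We return to the whole network. Let $\zeta=(x,v,y,\xi)$, with $y\in\operatorname{range}L$. Equations (A.1) and (A.3) give a linear system $\dot\zeta=\mathcal A\zeta+\mathcal Bg$ with input $g$. Put

$$
U(\zeta)=\sum_iS_i+\frac12y^\top L^+y,\qquad R(\zeta)=T\,v^\top Lv+\sum_iD_i .
$$

The form $U$ is positive definite because $0<T<\tau_i$ for all $i$. The form $R$ is positive semidefinite.

**Lemma A.3** *(The dissipation controls the velocity).* There is a positive semidefinite quadratic form $P$ such that, for every input $g$,

$$
\frac d{dt}P(\zeta)\le-\|\dot\zeta\|^2+c\big(R(\zeta)+\|g\|^2\big). \tag{A.8}
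$$

*Proof.* Write $R(\zeta)=\|\mathcal C\zeta\|^2$. On $\ker\mathcal A$ we have $Lv=0$, $x=\xi$ and $e=r=0$, so $\mathcal C$ vanishes there. Thus $(\mathcal C,\mathcal A)$ descends to the quotient by $\ker\mathcal A$, on which $\|\mathcal A\zeta\|$ is a norm. We show that the quotient pair is detectable.

Take a solution with $g\equiv0$ and $R\equiv0$. Then $Lv=0$ and $W\dot\xi=0$. Hence $y$, $Wx$ and $r$ are constant, $\dot v=r$, and $Lr=0$. Since $\dot x=-W^\top(v+\theta r)$ lies in both $\operatorname{range}W^\top$ and $\ker W$, it vanishes. Differentiating $W^\top(v+\theta r)=0$ gives $W^\top r=0$. So $r\in\ker L\cap\ker W^\top=\{0\}$, and $\dot z=0$. By (A.3), $\dot\xi\to0$. Thus $\mathcal A\zeta\to0$, which proves detectability.

Choose an output injection that makes the quotient system Hurwitz, and let $P$ be a suitably scaled quadratic Lyapunov function for it. Then

$$
\frac d{dt}P\le-3\|\mathcal A\zeta\|^2+c\|\mathcal A\zeta\|\big(\|\mathcal C\zeta\|+\|g\|\big).
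$$

Young's inequality and $\|\dot\zeta\|^2\le2\|\mathcal A\zeta\|^2+2\|g\|^2$ give (A.8). $\square$

**Proof of Theorem 3.1.**

*Step 1: stability.* Let $\bar\tau=\max_i\tau_i$, and define

$$
M=\sum_i\frac{\delta_iE_i+2\mu_iC_i}{\tau_i^2}\ge0,\qquad V_1=U(\dot\zeta)+M .
$$

Sum (A.6) over the agents, using $\langle v,y\rangle=\frac d{dt}\frac12y^\top L^+y$ and $\langle v,\dot y\rangle=v^\top Lv$. The lower bounds in Lemma A.2 give

$$
\frac d{dt}U(\zeta)\le-R(\zeta)-\frac T{\bar\tau}\langle g,x\rangle+\bar\tau M. \tag{A.9}
$$

The signals $g$, $\dot\zeta$ and $\dot\eta$ are locally Lipschitz in time. Since (A.1), (A.3) and (A.5) are linear in the signals, the time derivatives satisfy the same relations almost everywhere, with input $\dot g$. Apply Lemma A.1 to these derivatives and use (A.7). Convexity gives $\langle\dot g^i,\dot x^i\rangle\ge0$ for each agent, so

$$
\dot V_1\le-R(\dot\zeta)-\frac T{\bar\tau}\langle\dot g,\dot x\rangle-\frac M{\bar\tau}\le0. \tag{A.10}
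$$

Consequently $V=U(\zeta)+\bar\tau^2V_1$ satisfies

$$
\dot V\le-R(\zeta)-\frac T{\bar\tau}\langle g,x\rangle\le0. \tag{A.11}
$$

We have $\|z\|^2\le cV$. Also, $\xi(0)$ is linear in $z(0)$, $E_i(0)=F^i(x^i(0))$ and $C_i(0)=F^i(\xi^i(0))$. Local Lipschitz continuity of $\nabla F$ therefore gives $V(0)\le c\|z(0)\|^2$, uniformly for $z(0)$ in a bounded set. Thus all trajectories are bounded and exist for all time. The chosen equilibrium, which was arbitrary, is Lyapunov stable.

*Step 2: convergence.* Apply (2) on a ball containing the trajectory and the origin. It gives

$$
\|g\|^2\le\ell\langle g,x\rangle,\qquad \|\dot g\|^2\le\ell\langle\dot g,\dot x\rangle\quad\text{almost everywhere}. \tag{A.12}
$$

By (A.10) and (A.11), the functions $M$, $R(\zeta)$ and $\langle g,x\rangle$ are integrable on $[0,\infty)$. By (A.8) and (A.12), so is $\|\dot\zeta\|^2$. Hence $V_1$ is integrable. It is also nonincreasing, so $V_1\to0$ and $\dot z\to0$. Every limit point of the bounded trajectory is therefore an equilibrium. Since that equilibrium is stable, the trajectory converges to it.

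*Step 3: the rate.* Apply (A.8) to the differentiated system, and combine it with (A.10) and (A.12). For a large constant $K$, the function $V_2=P(\dot\zeta)+KV_1$ satisfies

$$
0\le V_2\le cV_1,\qquad \dot V_2\le-\|\ddot\zeta\|^2-\|\dot g\|^2-M .
$$

The differentiated form of (A.2) gives $\|\dot v\|\le c(\|\ddot z\|+\|\dot g\|)$. Therefore

$$
\dot V_2\le-c^{-1}\big(\|\dot v\|^2+\|\ddot\xi\|^2+M\big). \tag{A.13}
$$

Now consider the augmented Lagrangian $\mathcal L=F(x)+\langle v,r\rangle+\frac12\langle r,\theta r\rangle$. Using (A.1) and $r=\dot v+\kappa\dot y$,

$$
\dot{\mathcal L}=-\|\dot x\|^2-v^\top Lv+\langle\dot v-\theta\dot y,\ \dot v+\kappa\dot y\rangle\le-c^{-1}\big(\|\dot x\|^2+\|\dot y\|^2\big)+c\|\dot v\|^2 .
$$

Let $H=\mathcal L+K'V_2$ with $K'$ large. Because $\dot\xi=\dot x-\tau\ddot\xi$, the last inequality and (A.13) give the first bound below. The second follows from (A.2).

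$$
\dot H\le-c^{-1}V_1,\qquad |H|\le c\big(F(x)+\|g\|^2+V_1\big). \tag{A.14}
$$

Convexity gives $F(x)\le\langle g,x\rangle$, so $H$ is integrable by Step 2. An integrable nonincreasing function is nonnegative and is $o(1/t)$. As $V_1$ is nonincreasing,

$$
tV_1(2t)\le\int_t^{2t}V_1\le cH(t)=o(1/t).
$$

Thus $V_1=o(t^{-2})$ and $\|\dot z\|=o(1/t)$. By (A.1) and (A.2), the quantities $r$, $Lv$ and $g+W^\top v$ are $o(1/t)$. In the original coordinates, each entry of $\mathsf Wx-\mathsf b$ is a sum of local residuals. This proves the last three rates in the theorem.

Finally, $\langle v,Wx\rangle=\langle v,r\rangle+\langle\dot y,L^+y\rangle$, and so

$$
0\le F(x)\le\langle g,x\rangle=-\langle\dot x,x\rangle-\langle\theta r,Wx\rangle-\langle v,r\rangle-\langle\dot y,L^+y\rangle\le c\|\dot z\|\,\|z\|. \tag{A.15}
$$

Hence $F=o(1/t)$. In the original coordinates, $f-f^\star=F-\langle\nu^\star,\mathsf Wx-\mathsf b\rangle=o(1/t)$. $\square$

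**Proof of Theorem 3.2.** All equilibria share the same multiplier and the same gradient. Hence $g$, $v$, $r$ and the value of $F$ do not depend on which equilibrium is the origin, and neither does the constant in (A.15).

At a given time, let $z'=(x',0,y')$ be the equilibrium whose component $x'$ is nearest to $x$, and put $d=\|x-x'\|$. Then $\|g\|\le cd$ and $y-y'=W(x-x')-r$. With (A.2), this gives $\|z-z'\|\le c(d+\|\dot z\|)$. Applying (A.15) with $z'$ as the origin, and then (6), we obtain

$$
F(x)\le c\|\dot z\|(d+\|\dot z\|),\qquad d^2\le c\|\dot z\|(d+\|\dot z\|).
$$

Thus $d\le c\|\dot z\|$ and $F(x)+\|g\|^2\le cV_1$. Now (A.14) gives $0\le H\le cV_1$ and $\dot H\le-c^{-1}H$. So $H$ decays exponentially, and so does $V_1(t+1)\le\int_t^{t+1}V_1\le cH(t)$. Integrating $\dot z$ shows that $z$ converges exponentially.

If the costs are strongly convex with globally Lipschitz gradients, then $z'=0$ and all constants are independent of the initial state. In that case $\|z\|^2\le cV_1$ and $H(0)\le cV_1(0)\le c\|z(0)\|^2$. Together with the monotonicity of $V_1$, this gives global exponential stability. $\square$

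## Appendix B

**Proof of Proposition 3.1.** Identify $\mathbb R^2$ with $\mathbb C$. Multiplication by $h_i\in\mathbb C$ is a real linear map, and it is strongly monotone when $\operatorname{Re}h_i>0$. The two real constraints form one complex constraint, so (7) applies with $w=1$. We absorb the edge weight into $\beta$.

Take $u=(1,-1)$. Then (7b) says $Z_2=-Z_1-s/\beta$, and (7a) is solved by

$$
h_i=-\frac s{\sigma_i}+Z_i+\frac{s(Z_i-\kappa_i)(Z_i+\theta_i)}{\alpha_i+s(\kappa_i-Z_i)}. \tag{B.1}
$$

Write $J_i^-=J^-(\pi_i)$, and label the agents so that $J_1^->J_2^-$. Choose

$$
s=\mathrm j\omega,\qquad Z_1=\mathrm j-\frac\omega2(J_1^-+J_2^-).
$$

When $Z_i=\pm\mathrm j+O(\omega)$, the last term of (B.1) has real part $\pm\omega J_i^-+O(\omega^2)$. Therefore, for both agents,

$$
\operatorname{Re}h_i=\frac\omega2(J_1^--J_2^-)+O(\omega^2).
$$

Fix $\omega>0$ small enough that both real parts are positive. Keeping $Z_1$ fixed, move $s$ slightly into the open right half-plane and recompute $Z_2$, $h_1$ and $h_2$. By continuity, $\operatorname{Re}h_1$ and $\operatorname{Re}h_2$ remain positive. The resulting admissible solution of (3) grows like $e^{t\operatorname{Re}s}$. $\square$
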